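# WHAT LAZY AGGREGATION CAN SAVE: THE DETERMINISTIC COMMUNICATION COMPLEXITY OF NON-CONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lazy aggregation, gradient accumulation and Top-$k$ compression are deterministic rules for lowering the communication cost of federated learning. We determine how much any such rule can save on non-convex problems. Let $m$ clients hold $L$-smooth losses on $\mathbb R^d$ with curvature at least $-\rho$, and let $\Delta$ bound the initial optimality gap. We prove that every deterministic protocol needs $\Omega(md\rho\Delta/\epsilon^2)$ uplink bits to reach an $\epsilon$-stationary point. The protocol may use unlimited local computation, a free downlink and arbitrary skipping rules. The bound holds already in polylogarithmic dimension, and when all gradients are bounded by $\epsilon$ times a polylogarithmic factor. For general smooth losses ($\rho=L$), gradient descent with a constant number of bits per coordinate is therefore optimal among deterministic protocols. On the same hard instances, random client sampling is cheaper by a factor $m$, up to logarithms. For $L/m\le\rho\le L$ we give a lazy algorithm, FedGLA, that matches the lower bound up to a factor $\log(2L/\rho)$.

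## 1 INTRODUCTION

Federated learning (FL) trains a shared model on data that stay with the clients (McMahan et al., 2017). Its basic method, distributed gradient descent, finds an $\epsilon$-stationary point in $\mathcal O(L\Delta/\epsilon^2)$ rounds. In each round, each of the $m$ clients sends and receives $d$ numbers. Much of the FL literature tries to reduce the product of these three quantities.

Three approaches are common. (i) Local training lets clients compute more between messages. (ii) Compression shortens each message, often with a biased operator and error feedback (Wang et al., 2022). (iii) Lazy aggregation lets a client stay silent when its update has changed little (Chen et al., 2018; Sun et al., 2019). The paper *Bidirectional Communication-Efficient Non-Convex Adaptive Federated Learning* (Anonymous, n.d.) combines all three. Its NLA rule skips an update that resembles the preceding one, and its AA rule adds the two together. The resulting algorithms, FedBNLACA and FedBACA, use these rules on both links.

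Two difficulties remain. 1) The guarantees count rounds. A method can converge as fast as gradient descent simply because it never skips, and it is hard to bound how often a trigger fires (Richtárik et al., 2022). 2) Oracle lower bounds do not apply. They charge for evaluating a gradient, whereas a lazy client inspects its loss for free and then decides whether to speak. This leaves a basic question: **How many bits can the best deterministic combination of local training, compression and skipping save on a non-convex problem?**

**Main contributions**

• We prove that every deterministic protocol needs $\Omega(md\rho\Delta/\epsilon^2)$ bits (Theorem 4.2). There is no span, oracle or compressor assumption. For $\rho=L$ the bound is tight up to a constant, whether the downlink is free or charged per client.

• We deduce that a deterministic method with the round complexity of gradient descent must upload $\Omega(d)$ bits per client per round in the worst case (Corollary 4.1). This covers NLA, AA and their compressed versions under full participation and exact gradients.

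• We show that determinism costs a factor $m$, up to logarithms. On the class used in the lower bound, the cost of random sampling does not depend on $m$ (Proposition 4.1).

• We give a lazy algorithm with $\mathcal O(m\rho\Delta/\epsilon^2)$ uploads, apart from a start-up term, whenever $\rho\ge L/m$ (Theorem 4.1). In this range the optimal deterministic cost is governed by the clients' negative curvature and depends on $L$ at most logarithmically.

## 2 RELATED WORK

**Lazy aggregation and sampling:** Richtárik et al. (2022) proved the gradient descent rate for lazy aggregation on non-convex losses, without a bound on the number of skipped uploads. Randomized methods such as PAGE use $\mathcal O(m+\sqrt m L\Delta/\epsilon^2)$ component gradients (Li et al., 2021). For weakly convex losses, acceleration with full participation uses $\widetilde{\mathcal O}(m\sqrt{L\rho}\,\Delta/\epsilon^2)$ (Carmon et al., 2018), and a randomized method uses $\widetilde{\mathcal O}((m\rho+\sqrt{mL\rho})\Delta/\epsilon^2)$ (Lan & Yang, 2019). For $\rho\ge L/m$, Theorem 4.1 reaches the latter count deterministically, in quantized uploads.

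**Lower bounds:** Carmon et al. (2020) proved the $\Omega(L\Delta/\epsilon^2)$ oracle bound, and Zhou et al. (2026) obtained its $\epsilon^{-2}$ rate in dimension seven. Woodworth & Srebro (2016), Emmenegger et al. (2022) and Peng et al. (2026) give oracle bounds for finite sums. Huang et al. (2022) treat non-convex problems with a worst-case compressor, which leaves open what a well-chosen encoding can do. Bit lower bounds for unrestricted protocols were proved for convex problems by Tsitsiklis & Luo (1987), Korhonen & Alistarh (2021) and Ghadiri et al. (2024).

**Techniques:** FedGLA combines the proximal point method with dual coordinate ascent (Shalev-Shwartz & Zhang, 2013) and selection by duality gaps (Dünner et al., 2017). Our adversary extends the thickness argument of Raz & McKenzie (1999), in the form given by Chattopadhyay et al. (2019), to the mean of $m$ vectors. Such simulations were used for equilibria and local search by Babichenko & Rubinstein (2017) and Babichenko et al. (2019). Our hard function combines the gated chain of Carmon et al. (2020) with recursive checkpoints in the spirit of Bennett (1989).

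**Notation:** $\|\cdot\|$ is the Euclidean norm, $\odot$ is the coordinatewise product, $[W]=\{1,\dots,W\}$, and logarithms have base two. The constants $c,C>0$ and those hidden in $\mathcal O(\cdot)$ are absolute.

## 3 PRELIMINARY

Client $i$ knows a function $F_i:\mathbb R^d\to\mathbb R$. The goal is a point $\theta$ with $\|\nabla f(\theta)\|\le\epsilon$, where

$$f(\theta)=\frac1m\sum_{i=1}^mF_i(\theta).$$

**Assumption 3.1.** (Smoothness and curvature). Each $\nabla F_i$ is $L$-Lipschitz and each $F_i+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le L$.

Every $L$-smooth function satisfies the second condition with $\rho=L$.

**Assumption 3.2.** (Bounded gap). $f(0)-\inf f\le\Delta$.

**Assumption 3.3.** (Bounded gradient). $\|\nabla F_i(\theta)\|\le G$ for all $i$ and $\theta$.

This also bounds the variance of the gradients across clients by $G^2$. Our deterministic algorithms need it only at $\theta=0$. Throughout, we write

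$$T=\rho\Delta/\epsilon^2,\qquad \ell_m=\lceil\log(m+1)\rceil.$$

### 3.1 Protocols

All parties see the whole transcript, so the downlink is free. Based on the transcript, a deterministic protocol stops or takes one of two steps.

**Bit.** A designated client sends one bit. The cost is $1$.

**Poll.** Every client evaluates a private trigger. The transcript records the first client whose trigger fires, or that none fires. The cost is $\ell_m$, however many clients stay silent.

Bits and triggers are arbitrary functions of the transcript and of the client's entire loss $F_i$. The output is a function of the transcript. The *cost* of a protocol is its largest total cost on an instance satisfying Assumptions 3.1–3.3. A round of lazy aggregation with $s$ uploads consists of $s+1$ polls and the bits of those uploads.

## 4 METHODS AND LIMITS

### 4.1 FEDERATED GAP-TRIGGERED LAZY AGGREGATION

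We first present **Fed**erated **G**ap-triggered **L**azy **A**ggregation (FedGLA). Let $\Phi_i=F_i+\rho\|\cdot\|^2$, with convex conjugate $\Phi_i^*$. The server stores a vector $s_i$ for each client. The client measures its staleness by

$$E_i(\theta,s_i)=\Phi_i(\theta)+\Phi_i^*(s_i)-\langle s_i,\theta\rangle\ge0,$$

which vanishes exactly when $s_i=\nabla\Phi_i(\theta)$. Computing $\Phi_i^*(s_i)$ takes one strongly convex local minimization per upload.

The server also stores a center $z$. The model is recomputed after every change of $z$ or $s_i$ as

$$\theta=2z-\frac1{2\rho m}\sum_{i=1}^m s_i.$$

Let $Q_t$ round each coordinate to the nearest multiple of $\frac1{10}\sqrt{\rho t/d}$.

---

**Algorithm 1** FedGLA

**Input:** $\tau=\epsilon^2/(256\rho)$ and $k=\lceil\log(L/\rho)\rceil$.

**Procedure** Settle$(t)$: while some client has $E_i(\theta,s_i)>t$, the first such client uploads $\delta=Q_t\big((\nabla\Phi_i(\theta)-s_i)/2\big)$, and $s_i\leftarrow s_i+\delta$.

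1. Set $z=0$. Each client uploads $s_i=Q_\tau(\nabla F_i(0))$.
2. Run Settle$(2^j\tau)$ for $j=k,k-1,\dots,0$.
3. **While** $\rho\|\theta-z\|^2\ge\tau$: set $z\leftarrow\theta$ and run Settle$(\tau)$.
4. Run Settle$(2^{-j}\tau)$ for $j=1,\dots,k$, and output $\theta$.

---

### 4.2 COMMUNICATION ANALYSIS

**Theorem 4.1.** *Under Assumptions 3.1–3.3, if $\rho\ge L/m$ and $d\ge\ell_m$, then FedGLA outputs an $\epsilon$-stationary point after $\mathcal O(m(T+\log(2L/\rho)))$ uploads. Its cost is*

$$\mathcal O\Big(md\Big(T+\log\frac{2L}\rho\Big)\log\frac{2L}\rho+md\log\Big(2+\frac G\epsilon\Big)\Big).$$

*Remark* 4.1. The leading upload count improves on gradient descent by a factor $L/\rho$, which can be as large as $m$. The server only needs to relay each upload, so a broadcast downlink carries as many bits as the uplink. The uploads are sequential, and we do not claim a small number of rounds.

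Two standard methods serve as reference points.

**Proposition 4.1.** *Let Assumptions 3.1–3.3 hold with $\rho=L$, $T\ge1$ and $G\ge\epsilon$.*

*(i) Quantized gradient descent finds an $\epsilon$-stationary point with $\mathcal O(md(T+\log(2+G/\epsilon)))$ bits, counting both links separately for every client.*

*(ii) Sampling one client per step finds one with probability at least $2/3$, at cost $\mathcal O(dTG^2/\epsilon^2)$.*

### 4.3 LOWER BOUND FOR ALL DETERMINISTIC PROTOCOLS

Our main result allows a list of outputs, so it also covers guarantees on $\min_t\|\nabla f(\theta_t)\|$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let*

$$m\ge2,\qquad T\ge C,\qquad d\ge C\log^6(mT),\qquad G\ge C\epsilon\log^3T.$$

*Suppose that, on every instance satisfying Assumptions 3.1–3.3, a deterministic protocol outputs at most $mdT$ points, one of which is $\epsilon$-stationary. Then its cost is at least*

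$$c\,mdT=c\,\frac{md\rho\Delta}{\epsilon^2}.$$

**Corollary 4.1.** *Let the parameters be as in Theorem 4.2, with $\rho=L$. Suppose a deterministic method with at most one upload per client per round guarantees $\min_{1\le t\le R}\|\nabla f(\theta_t)\|\le\epsilon$ for some $R\le AL\Delta/\epsilon^2$. Then, on some instance, it uploads at least $cd/A-2\ell_m$ bits per client per round on average.*

*Remark* 4.2. With full participation and exact gradients, FedBNLACA and FedBACA are deterministic under Top-$k$ or scaled-sign compression. For any thresholds, a worst-case saving per round must be paid for by proportionally more rounds, up to a constant and the cost of identifying senders. The corollary does not restrict savings on particular datasets.

**Corollary 4.2.** *Let the parameters be as in Theorem 4.2, with $\rho\ge L/m$ and $T\ge\log(mG/\epsilon)$. The optimal deterministic cost is $\Omega(mdT)$ and $\mathcal O(mdT\log(2L/\rho))$. For $\rho=L$ it is*

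$$\Theta\big(mdL\Delta/\epsilon^2\big),$$

*whether the downlink is free or charged per client.*

*Remark* 4.3. Take $\rho=L$ and $G=C\epsilon\log^3T$. Deterministic protocols need $\Omega(mdT)$ bits, while random sampling needs $\mathcal O(dT\log^6T)$. No rule for selecting informative clients can replace sampling them at random.

*Remark* 4.4. The proof hides a chain of $\Theta(T)$ pointers. Each pointer is stored in the support of a mean of $m$ sign vectors, and an adversary can postpone choosing a typical pointer until $\Omega(md)$ bits have been spent on it. A conventional chain function depends on all earlier pointers at once, which would leave only $d/T$ coordinates for each. We instead use a tree of checkpoints. Holding a checkpoint earns the full credit for the part of the chain below it and frees that part's coordinates for reuse.

## 5 CONCLUSION

For $\rho\ge L/m$ and small $\epsilon$, the deterministic communication complexity of non-convex FL is $md\rho\Delta/\epsilon^2$, up to a factor $\log(2L/\rho)$. Lazy aggregation gives a provable saving when the clients are only mildly non-convex. For general smooth losses, saving more than a constant factor over quantized gradient descent requires randomness. These are worst-case statements, and the constants are not optimized. The logarithmic gap and the range $\rho<L/m$ are not resolved here.

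## REFERENCES

Alistarh, Grubic, Li, Tomioka, Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

Anonymous. Bidirectional communication-efficient non-convex adaptive federated learning. Manuscript, n.d.

Babichenko, Dobzinski, Nisan. The communication complexity of local search. STOC, 2019.

Babichenko, Rubinstein. Communication complexity of approximate Nash equilibria. STOC, 2017.

Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput., 1989.

Carmon, Duchi, Hinder, Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.

Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

Chattopadhyay, Koucký, Loff, Mukhopadhyay. Simulation theorems via pseudo-random properties. Comput. Complexity, 2019.

Chen, Giannakis, Sun, Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. NeurIPS, 2018.

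Dünner, Parnell, Jaggi. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. NeurIPS, 2017.

Emmenegger, Kyng, Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. AISTATS, 2022.

Ghadimi, Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

Huang, Chen, Yin, Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

Korhonen, Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

Lan, Yang. Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. SIAM J. Optim., 2019.

Li, Bao, Zhang, Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

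McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

McMahan, Moore, Ramage, Hampson, Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

Peng, Tang, Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Raz, McKenzie. Separation of the monotone NC hierarchy. Combinatorica, 1999.

Richtárik, Sokolov, Fatkhullin, Gasanov, Li, Gorbunov. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. ICML, 2022.

Shalev-Shwartz, Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. JMLR, 2013.

Sun, Chen, Giannakis, Yang. Communication-efficient distributed learning via lazily aggregated quantized gradients. NeurIPS, 2019.

Tsitsiklis, Luo. Communication complexity of convex optimization. J. Complexity, 1987.

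Wang, Lin, Chen. Communication-efficient adaptive federated learning. ICML, 2022.

Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

Zhou, Liu, Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

# Appendix

## A PROOFS IN SECT. 4.2

### A.1 PROOF OF THEOREM 4.1

Define $P_z(u)=f(u)+2\rho\|u-z\|^2$ and

$$\Lambda(u)=\frac1m\sum_i\big(\langle s_i,u\rangle-\Phi_i^*(s_i)\big)-\rho\|u\|^2+2\rho\|u-z\|^2.$$

Then $P_z(u)-\Lambda(u)=\frac1m\sum_iE_i(u,s_i)\ge0$. The quadratic $\Lambda$ has Hessian $2\rho I$ and minimizer $\theta$. Its minimum $\Lambda_*$ satisfies

$$\Lambda_*\le\min P_z\le f(z),\qquad P_z(\theta)\le\Lambda_*+t\quad\text{after Settle}(t).\tag{A.1}$$

Adding to $\Lambda$ an affine function with slope $p$ and value $\alpha$ at $\theta$ changes $\Lambda_*$ by $\alpha-\|p\|^2/(4\rho)$.

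**One upload.** The function $\Phi_i$ is $\rho$-strongly convex and $3L$-smooth. Hence $E_i(\theta,\cdot)$ is $1/\rho$-smooth and $1/(3L)$-strongly convex. Since it is nonnegative, its square root is $1/\sqrt{2\rho}$-Lipschitz.

Let $E>t$ and $E'$ be its values before and after the upload, both at the old $\theta$. Moving halfway to the minimizer at least halves the value, and the rounding error is at most $\sqrt{\rho E}/20$. Therefore

$$E'\le\tfrac12(1.05)^2E,\qquad \|\delta\|^2\le(\sqrt{1.5}+0.05)^2LE\le1.625\,LE.$$

Since $L\le\rho m$, the upload increases $\Lambda_*$ by

$$\frac{E-E'}m-\frac{\|\delta\|^2}{4\rho m^2}\ge\frac E{25m}.\tag{A.2}$$

Call $E/t>1$ the *weight* of the upload. By Lemma C.1, it takes $\mathcal O(d(k+1))$ bits per unit of weight.

**One move of the center.** Let $r=\|\theta-z\|$, with $\rho r^2\ge\tau$. By (A.1),

$$f(\theta)\le f(z)+\tau-2\rho r^2\le f(z)-\rho r^2.$$

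So $f(z)$ decreases, the values $\rho r^2$ sum to at most $\Delta$, and there are at most $\Delta/\tau$ moves. A move adds to $\Lambda$ an affine function with value $-2\rho r^2$ at $\theta$ and slope of norm $4\rho r$. It lowers $\Lambda_*$ by $6\rho r^2$, so all moves together lower it by at most $6\Delta$.

**Total weight.** We have $\|\nabla f(0)\|^2\le2L\Delta$. After line 1, with $\bar s$ the mean of the $s_i$,

$$f(0)-\Lambda_*=\frac1m\sum_iE_i(0,s_i)+\frac{\|\bar s\|^2}{4\rho}\le\frac L\rho\Delta+\tau.$$

By (A.1) and (A.2), the first call of Settle has weight at most $25m(\Delta/\tau+1)$. Each of the $2k$ calls that halve the threshold has weight at most $50m$.

Line 3 starts with $\Lambda_*\ge\inf f-\tau$ and keeps $\Lambda_*\le f(0)$. Its total weight is thus at most $25m(7\Delta/\tau+1)$. The overall weight is $\mathcal O(m(T+k+1))$. There is one poll per upload and one more per call. Line 1 takes $\mathcal O(md\log(2+G/\epsilon))$ bits. This proves both counts.

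**The output.** The function $P_z$ is $3\rho$-strongly convex and $5L$-smooth. By (A.1), the model at the end of line 3 and the output $\hat\theta$ both lie within $\sqrt{\tau/\rho}$ of its minimizer. Hence $\|\hat\theta-z\|\le3\sqrt{\tau/\rho}$. Also $\|\nabla P_z(\hat\theta)\|^2\le10L2^{-k}\tau\le10\rho\tau$. It follows that

$$\|\nabla f(\hat\theta)\|\le(\sqrt{10}+12)\sqrt{\rho\tau}\le\epsilon.\qquad\square$$

### A.2 PROOF OF PROPOSITION 4.1

(i) Each client rounds its gradient to the grid of spacing $\epsilon/(2\sqrt d)$ and sends the change since the previous round. The mean $g$ of the rounded gradients is within $\epsilon/4$ of $\nabla f(\theta)$. If $\|g\|\le3\epsilon/4$, the server stops. Otherwise it sends a rounding $u$ of $g/\|g\|$ with error at most $0.1$, and all parties subtract $\epsilon u/(4L)$ from $\theta$.

Since $\langle\nabla f(\theta),u\rangle\ge0.4\epsilon$ and $\|u\|\le1.1$, the step decreases $f$ by at least $\epsilon^2/(17L)$. Each rounded gradient changes by at most $\epsilon$. By Lemma C.1, every message after the first round has $\mathcal O(d)$ bits.

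(ii) This is the argument of Ghadimi & Lan (2013) and Alistarh et al. (2017). A uniformly random client sends an unbiased rounding of its gradient to the grid of spacing $G/\sqrt d$. The message has $\mathcal O(d)$ bits and second moment at most $2G^2$. After $R$ steps of size $\alpha=\epsilon^2/(6LG^2)$, a uniformly chosen iterate satisfies

$$\mathbb E\|\nabla f\|^2\le\frac\Delta{\alpha R}+\alpha LG^2.$$

This is at most $\epsilon^2/3$ for $R\ge36TG^2/\epsilon^2$. Markov's inequality completes the proof. $\square$

## B PROOFS IN SECT. 4.3

### B.1 THE HARD INSTANCES

We may assume that $m$ is even. For odd $m$, give the last client the zero function and apply the even case to the others with accuracy $3\epsilon/2$.

The absolute constants $L_0\ge1$ and $\kappa,\eta,\epsilon_0\in(0,1)$ are fixed in Lemmas C.3 and C.4. Put

$$K=\Big\lfloor\log\frac{\epsilon_0^2T}{5L_0}\Big\rfloor\ge1,\qquad n=2^{K+1}-1,\qquad W=\lceil5mdT\rceil,\qquad N=nW.$$

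Let $d_0=2\lfloor d/16\rfloor$, and let $d_h=2\lfloor d/(16K)\rfloor$ for $1\le h\le K$. Define

$$S_h=\frac{2^h}{(h+1)^2},\qquad \eta_h=\frac\eta{(h+1)^2},\qquad \lambda_h=\frac{\eta_h^2d_h}3.$$

We have $\lambda_h=\Omega(d/K^5)$ and $\log N=\mathcal O(\log(mdT))$. If $C$ in Theorem 4.2 is large enough, then

$$2^{\lambda_h}\ge4m^2N\qquad(0\le h\le K).\tag{B.1}$$

On $\mathbb R^{d_h}$ we use the normalized norms $|x|=\|x\|/\sqrt{d_h}$ and $|x|_1=\|x\|_1/d_h\le|x|$, with the corresponding inner product.

**Tree and variables.** Number the nodes of the complete binary tree of height $K$ by $1,\dots,n$ in post-order. Leaves have height $0$. If $j$ has left child $j'$ and right child $j''$, then $j''+1=j$, and $j'+1$ is the first leaf in the subtree of $j''$.

All nodes with the same height $h$ and the same side, left or right, share one *slot*. The root counts as left. A slot is a pair of variables $x,y\in\mathbb R^{d_h}$. We write $(x_j,y_j)$ for the slot of node $j$, and $h$ always denotes the height of the node or slot in question.

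The Euclidean variable $\xi\in\mathbb R^d$ concatenates $S_h(x,y)/\sqrt{d_h}$ over all slots, padded with unused coordinates.

**Blocks and inputs.** A *block* is a pair $b=(j,v)$ with $v\in[W]$. It belongs to the slot of $j$. By Lemma C.2 and (B.1), each $\{\pm1\}^{d_h}$ contains $N$ vectors with coordinate sum zero, any two of which differ in at least $d_h/4$ places. Their pairwise distances in $|\cdot|$ are at least $1$.

From this code, assign distinct *addresses* $c_b$ to the blocks of each slot. Also choose distinct words $q_0,\dots,q_W$ for the *labels* $0,\dots,W$. Write $r_b=r_{j,v}=|x_j-c_b|$.

The input of client $i$ is a table of vectors $a_{i,b}\in\{\pm1\}^{d_h}$, one for each block. Let $\bar a_b$ be their mean over the clients. Block $b$ *encodes* label $w$ if, for some $u\in\{\pm1\}^{d_h}$,

$$\big|\bar a_b-u\odot(\mathbf1+q_w)/2\big|_1\le4\eta_h.\tag{B.2}$$

In that case $\big||\bar a_b|^2-\frac12\big|\le8\eta_h$.

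**Gates.** Fix smooth nonincreasing functions $\sigma,\gamma,\chi,\phi:[0,\infty)\to[0,1]$, each constant near $0$, such that:

- $\sigma=1$ on $[0,0.1]$ and $\sigma=0$ on $[0.2,\infty)$;
- $\gamma'\le-1$ on $[0.1,0.2]$ and $\gamma=0$ on $[0.25,\infty)$;
- $\chi=1$ on $[0,0.3]$ and $\chi=0$ on $[0.4,\infty)$;
- $\phi'\le-1/4$ on $[0.2,3]$ and $\phi=0$ on $[4,\infty)$.

Labels are decoded by

$$\operatorname{err}_w(y)=\frac1{2d_h}\sum_{p=1}^{d_h}\big(1+q_w(p)\cos(\pi y(p))\big),\qquad D_w(y)=\sigma(2\operatorname{err}_w(y)).$$

The function $\operatorname{err}_w$ vanishes at $u\odot(\mathbf 1+q_w)/2$. It is $\pi/2$-Lipschitz in $|\cdot|_1$, and its Hessian has norm at most $\pi^2/2$. Moreover, $\operatorname{err}_w+\operatorname{err}_{w'}\ge1/4$ for $w\ne w'$, so the $D_w$ have disjoint supports.

For $w\in[W]$, define the following functions with values in $[0,1]$:

$$e_{j,w}=D_w(y_j)\sum_v\sigma(r_{j,v}),\qquad e_j=\sum_{w\in[W]}e_{j,w},\qquad g_j=\sum_{w\in[W]}D_w(y_j)\sum_v\gamma(r_{j,v}).$$

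Label $0$ opens no gate.

**Credit.** Let $M_0=S_0$ and $M_h=2(M_{h-1}+S_{h-1})+S_h$. For $w\in[W]$ define

$$V_j^w=M_he_j+S_hg_j+(1-e_j)U_j^w.\tag{B.3}$$

For a leaf, $U_j^w=S_0\phi(r_{j,w})$. For an internal node,

$$U_j^w=V_{j'}^w+\sum_{v\in[W]}e_{j',v}V_{j''}^v+S_h\sum_{v\in[W]}e_{j'',v}\phi(r_{j,v}).\tag{B.4}$$

Thus $V_j^w$ is the credit earned in the subtree of $j$ when its first leaf is directed to address $w$. By induction,

$$0\le U_j^w\le M_h,\qquad 0\le V_j^w\le M_h+S_h=2^{h+1}\sum_{p=1}^{h+1}p^{-2}\le4\cdot2^h.\tag{B.5}$$

Put $V=V_n^1$. This function does not depend on the inputs.

**Losses.** Let $H(u)=|u|^2/2$ for $|u|\le3$, and $H(u)=3|u|-9/2$ otherwise. Fix a smooth $\omega$ with $\omega=0$ on $[0,1]$, $0\le\omega'\le1$, and $\omega'=1$ on $[2,\infty)$. In each slot put $\psi_i(x)=\sum_b\chi(r_b)a_{i,b}$, summing over the blocks of that slot. At most one term is nonzero. Define

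$$\widetilde F_i=-\kappa V+\sum_{\text{slots}}2^h\Big[H(y-\psi_i(x))-\frac14\sum_b\chi(r_b)^2+\omega(|x|)\Big],\tag{B.6}$$

and let $\widetilde f$ be the mean over the clients. Viewing these as functions of $\xi$, set

$$F_i(\theta)=\frac{L_0\epsilon^2}{\epsilon_0^2\rho}\,\widetilde F_i\Big(\frac{\epsilon_0\rho}{L_0\epsilon}\theta\Big).$$

By Lemma C.3, $\nabla F_i$ is $\rho$-Lipschitz with norm $\mathcal O(\epsilon K^{5/2})$, and the gap is at most $\Delta$. So *every* input satisfies Assumptions 3.1–3.3. A point $\theta$ is $\epsilon$-stationary exactly when $\|\nabla\widetilde f(\xi)\|\le\epsilon_0$ at the corresponding $\xi$.

We say that $\xi$ *reads* block $b$ if $r_b\le0.4$. A point reads at most one block per slot. A *path* is a sequence $v_1,\dots,v_{n+1}\in[W]$ with $v_1=v_{n+1}=1$. It assigns label $v_{j+1}$ to block $(j,v_j)$ and label $0$ to all other blocks.

### B.2 PROOF OF THEOREM 4.2

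Suppose a protocol has cost $B<\eta^3md_02^K/18$. In particular, $B\le mdT$. Run the simulation of Lemma C.5. It declares blocks one at a time and lets us choose their labels. Before the protocol stops, it declares at most $3mdT$ blocks, and fewer than $2^K$ of them have height $0$.

We maintain a sequence $v_1=1,\dots,v_\ell$ such that $(\ell,v_\ell)$ is undeclared, starting with $\ell=1$. When this block is declared, we choose $v_{\ell+1}$ so that $(\ell+1,v_{\ell+1})$ is undeclared, use $v_{\ell+1}$ as the label, and increase $\ell$. Every other declared block receives label $0$. Since the tree has $2^K$ leaves, $\ell$ never passes the last leaf. Hence $\ell<n$ when the protocol stops.

Its at most $mdT$ output points read at most $mdT$ blocks of each node. Since $W>4mdT$, we can choose $v_{\ell+1},\dots,v_n$ so that their blocks are neither declared nor read. The resulting path agrees with all labels given so far. We then declare every undeclared block read by an output point, with the label that this path assigns to it.

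By Lemma C.5, some input produces this transcript and encodes all these labels. No output point reads $(n,v_n)$. By Lemma C.4, none of them is $\epsilon$-stationary, so the protocol fails on this input.

A correct protocol therefore has cost at least $\eta^3md_02^K/18=\Omega(mdT)$. $\square$

### B.3 PROOFS OF COROLLARIES 4.1 AND 4.2

We may take $c\le1$. If $R>mdT$, then $A>md$ and the bound in Corollary 4.1 is negative. Otherwise apply Theorem 4.2 to the list of iterates. The polls cost at most $(m+1)R\ell_m$. Subtract this from $c\,mdT$ and divide by $mR$.

Corollary 4.2 combines Theorems 4.1 and 4.2 with Proposition 4.1(i). $\square$

## C LEMMAS

**Lemma C.1.** *Rounding to the grid $(\beta/\sqrt d)\mathbb Z^d$ has error at most $\beta/2$. The grid has a prefix code in which a point $u$ takes $\mathcal O(d\log(2+\|u\|/\beta))$ bits.*

*Proof.* Each coordinate moves by at most $\beta/(2\sqrt d)$. Encode each integer coordinate $p$ with $\mathcal O(\log(2+|p|))$ bits, and apply Jensen's inequality. $\square$

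**Lemma C.2.** *(i) For even $p$, the cube $\{\pm1\}^p$ contains at least $e^{p/8}/(p+1)$ vectors with coordinate sum zero and pairwise Hamming distance at least $p/4$.*

*(ii) If $A\subseteq\{\pm1\}^p$ has density $\alpha>0$, then a uniform point has Hamming distance greater than $t$ from $A$ with probability at most $\alpha^{-1}e^{-t^2/p}$.*

*Proof.* We use the bounded differences inequality (McDiarmid, 1989). If changing one coordinate changes $X$ by at most $1$, then each one-sided deviation of $X$ from its mean by $s$ has probability at most $e^{-2s^2/p}$.

For (i), there are at least $2^p/(p+1)$ vectors with sum zero, and a ball of radius $p/4$ has density at most $e^{-p/8}$. Choose the vectors greedily.

For (ii), let $X$ be the distance from $A$, with mean $\mu$. Then $\alpha\le e^{-2\mu^2/p}$ and $\mathbb P(X>t)\le e^{-2(t-\mu)_+^2/p}$. Multiply these bounds and use $\mu^2+(t-\mu)_+^2\ge t^2/2$. $\square$

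**Lemma C.3.** *Let $\nabla_h$ denote differentiation in the slot variables of height $h$, measured in the normalized norms. There is an absolute constant $C_1$ such that*

$$|\nabla_hV|\le C_12^h,\qquad |\nabla_h\nabla_{h'}V|\le C_12^{\min(h,h')}.\tag{C.1}$$

*For every input and every $\kappa\in(0,1)$, the gradient of $\widetilde F_i$ in $\xi$ has norm $\mathcal O(K^{5/2})$ and is $L_0$-Lipschitz, with $L_0$ absolute. Moreover, $\widetilde f(0)-\inf\widetilde f\le5\cdot2^K$.*

*Proof.* Near any point, at most one decoder and one address per slot contribute to the gates. Hence the gates, $\psi_i$, and each $\phi(r_b)$ have first and second derivatives bounded by absolute constants.

Substituting (B.3) into (B.4) gives

$$U_j^w=Z_j+(1-e_{j'})U_{j'}^w+\sum_ve_{j',v}(1-e_{j''})U_{j''}^v,$$

where

$$Z_j=M_{h-1}e_{j'}+S_{h-1}g_{j'}+e_{j'}(M_{h-1}e_{j''}+S_{h-1}g_{j''})+S_h\sum_ve_{j'',v}\phi(r_{j,v}).$$

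The term $Z_j$ depends only on heights $h-1$ and $h$. It and its first two derivatives are $\mathcal O(2^h)$. The coefficients of the $U$ terms depend only on height $h-1$. They are nonnegative and sum to at most $1$. Locally at most two are nonzero, so the norms of their first and second derivatives sum to $\mathcal O(1)$.

Unroll the recursion, taking $Z=U_j^w$ at a leaf:

$$V=M_Ke_n+S_Kg_n+\sum_{h=0}^KV^{(h)},\qquad V^{(h)}=\sum p_Kp_{K-1}\cdots p_hZ.$$

The inner sum runs over the sequences of choices that lead to a term of height $h$. Here $p_K=1-e_n$, and each coefficient $p_k$ depends only on height $k$.

A derivative at height $k$ can act only on $p_k$ or on $Z$. Sum over the choices from the bottom up. Each undifferentiated coefficient contributes a factor at most $1$, and each differentiated one contributes $\mathcal O(1)$. So the first and second derivatives of $V^{(h)}$ at any given heights are $\mathcal O(2^h)$. They vanish if one of these heights is below $h-1$. Summing over $h$ gives (C.1).

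Each bracket in (B.6) has a bounded and Lipschitz gradient, because $\nabla H$ is $1$-Lipschitz with norm at most $3$. Passing to $\xi$ divides a derivative at height $h$ by $S_h$. The squared gradient norm is therefore $\mathcal O(\sum_h(h+1)^4)$. The Lipschitz constant is at most an absolute multiple of

$$\sum_{h,h'\ge0}(h+1)^2(h'+1)^22^{-\max(h,h')}<\infty.$$

Finally, $\widetilde f(0)=-\kappa V(0)\le0$. By (B.5), $\widetilde f\ge-4\cdot2^K-\frac14\sum_{\text{slots}}2^h\ge-5\cdot2^K$. $\square$

**Lemma C.4.** *There are absolute constants $\kappa,\eta,\epsilon_0>0$ with the following property. Fix a path and a point $\xi$ that does not read $(n,v_n)$. If every block read by $\xi$ encodes the label assigned by the path, then $\|\nabla\widetilde f(\xi)\|>\epsilon_0$.*

*Proof.* Choose $\kappa<1$ with $C_1\kappa\le0.005$. The constants $\eta,\epsilon_0\le0.001$ are chosen at the end. Suppose $\|\nabla\widetilde f(\xi)\|\le\epsilon_0$. Then in every slot

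$$|\nabla_x\widetilde f|\le\epsilon_0S_h,\qquad|\nabla_y\widetilde f|\le\epsilon_0S_h.\tag{C.2}$$

**Decoding the labels.** By (C.1) and (C.2), the mean of $\nabla H(y-\psi_i)$ has norm at most $0.01$. If $|y|\ge2$, each of these vectors has inner product at least

$$\min\Big\{|y|-1,\ \frac{3(|y|-1)}{|y|+1}\Big\}\ge1$$

with $y/|y|$, which is impossible. Thus $|y|<2$, and all arguments of $H$ lie inside its quadratic region. Writing $\bar\psi$ for the mean of the $\psi_i$, we get $|y-\bar\psi|\le0.01$.

Suppose a block of this slot has $r_b\le0.3$, and let $w$ be its label. Then $\bar\psi=\bar a_b$, and (B.2) gives

$$\operatorname{err}_w(y)\le\frac\pi2(0.01+4\eta)<0.05.$$

So $D_w=1$ near $y$, and all other decoders vanish there. If there is no such block, all gates of the slot vanish near $\xi$.

Put $r_j=r_{j,v_j}$. In both cases, throughout a neighborhood of $\xi$,

$$e_{j,w}=\mathbf 1\{w=v_{j+1}\}\,\sigma(r_j),\qquad g_j=\gamma(r_j).$$

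By induction on the tree and the post-order numbering, $V=V_n^\star$ in this neighborhood, where

$$V_j^\star=M_h\sigma(r_j)+S_h\gamma(r_j)+(1-\sigma(r_j))U_j^\star.$$

Here $U_j^\star=S_0\phi(r_j)$ at a leaf, and otherwise

$$U_j^\star=V_{j'}^\star+\sigma(r_{j'})V_{j''}^\star+S_h\sigma(r_{j''})\phi(r_j).\tag{C.3}$$

The bounds (B.5) also hold for these functions.

**Bounding the reading terms.** The function $V_n^\star$ does not involve $y$. So (C.2) gives the sharper bound $2^h|y-\bar\psi|\le\epsilon_0S_h$. The mean of the first two terms of the bracket in (B.6) is

$$\frac12|y-\bar\psi|^2+\frac12\sum_b\chi(r_b)^2\Big(\frac12-|\bar a_b|^2\Big).$$

Only a block that is read contributes to the sum, and $2^h\eta_h=\eta S_h$. After multiplication by $2^h$, the $x$-gradient of this expression therefore has norm at most

$$C_2(\epsilon_0+\eta)S_h\tag{C.4}$$

for an absolute constant $C_2$.

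**Finding a large derivative.** Walk down from the root, where $r_n>0.4$. Stop at node $j$ if $r_j\le0.2$, if $j$ is a leaf, or if both $r_{j'}$ and $r_{j''}$ are at most $0.1$. Otherwise move to $j'$ if $r_{j'}>0.1$, and to $j''$ if not. The final node $j$ has $r_j>0.1$. Freeze all variables except $x_j$.

We claim that

$$V_n^\star=\text{const}+V_j^\star+A\sigma(r_j)\quad\text{for a constant }A\ge0.$$

Every strict ancestor $u$ of $j$ has $\sigma(r_u)=0$, so $V_u^\star=\text{const}+U_u^\star$. There are three cases in (C.3).

- The walk moves to $u'\ne j$. Then $\sigma(r_{u'})=0$, and $U_u^\star=V_{u'}^\star+\text{const}$.
- The walk moves to $u'=j$. Then $V_{u''}^\star\ge0$ does not involve $x_j$, and it serves as $A$.
- The walk moves to $u''$. Then $\sigma(r_{u'})=1$, so $V_{u'}^\star$ depends only on the slot of $u'$, which is frozen. The last term of (C.3) is constant unless $u''=j$, when it has the form $A\sigma(r_j)$.

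This proves the claim.

Next, $U_j^\star=\text{const}+\beta S_h\phi(r_j)$ for a constant $\beta\in[0,1]$. By the stopping rule, $\beta=1$ if $r_j>0.2$. Thus $V_n^\star$ depends on $x_j$ only through $r_j$, with derivative

$$(M_h-U_j^\star+A)\sigma'(r_j)+S_h\gamma'(r_j)+(1-\sigma(r_j))\beta S_h\phi'(r_j).$$

All three terms are nonpositive. If $r_j\le3$, their sum is at most $-S_h/4$.

Differentiate $\widetilde f$ in the unit direction $(x_j-c_{j,v_j})/r_j$. The term $-\kappa V$ contributes a nonnegative amount, which is at least $\kappa S_h/4$ if $r_j\le3$. The term $2^h\omega(|x_j|)$ contributes at least

$$2^h\omega'(|x_j|)\frac{|x_j|-1}{|x_j|+1}\ge0.$$

If $r_j>3$, then $|x_j|>2$ and this is at least $2^h/3\ge\kappa S_h/4$. With (C.4), the directional derivative is always at least

$$\big(\kappa/4-C_2(\epsilon_0+\eta)\big)S_h.$$

For small enough absolute constants $\epsilon_0$ and $\eta$, this contradicts (C.2). $\square$

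**Lemma C.5.** *Let $m$ be even, assume (B.1), and fix a deterministic protocol of cost at most $B$. There is a simulation that produces a complete transcript and declares blocks one at a time. The label of each block may be chosen freely when it is declared. The following hold.*

*(i) Before the transcript is complete, at most $3B$ blocks are declared. At most $18B/(\eta^3md_0)$ of them have height $0$.*

*(ii) Afterwards, any further blocks may be declared, with any labels.*

*(iii) Some input produces the transcript and has every declared block encode its label.*

*Proof.* Write $d_b,\eta_b,\lambda_b$ for the parameters at the height of block $b$. For each client we keep a nonempty set $A_i$ of inputs and a set $J_i$ of *held* blocks. Initially these contain all inputs and all blocks. The sets only shrink, and every input in $\prod_iA_i$ is consistent with the current transcript.

Let $A[J]$ be the projection of $A$ to the blocks in $J$. For $b\in J$, a *$b$-fiber* is a maximal set of elements of $A[J]$ that agree outside $b$. We maintain the following invariant.

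*Thickness:* for all $i$ and $b\in J_i$, every $b$-fiber of $A_i[J_i]$ has at least $2^{d_b-2\lambda_b}$ elements.

Call $(i,b)$ *thin* if $b\in J_i$ and the average size of these fibers is below $2^{d_b-\lambda_b}$. The potential

$$\Psi=\sum_i\Big(\sum_{b\in J_i}d_b-\log\#A_i[J_i]\Big)$$

is nonnegative and starts at zero.

**Releasing a block.** Removing $b$ from $J_i$ changes $\Psi$ by $\log(\text{average fiber size})-d_b$. This is never positive, and it is less than $-\lambda_b$ for a thin pair.

The removal preserves thickness, even if we first restrict $A_i$ by a condition on $a_{i,b}$ alone. Indeed, for $b'\ne b$, all members of a $b'$-fiber have the same $b$-coordinate. They survive the restriction together and stay distinct after projection.

**Declaring a block.** Suppose fewer than $\eta_bm$ clients have released $b$, and we want label $w$. Draw a uniform $u\in\{\pm1\}^{d_b}$. Give half of the clients the target $t_i=u$ and the other half the target $t_i=u\odot q_w$. For each client that holds $b$, keep only the inputs with $a_{i,b}$ within Hamming distance $\eta_bd_b$ of $t_i$, and then release $b$.

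An element of $A_i[J_i\setminus\{b\}]$ is lost only if its entire fiber is far from $t_i$. Each $t_i$ is uniform. By thickness and Lemma C.2(ii), this has probability at most

$$2^{2\lambda_b}e^{-3\lambda_b}\le\frac1{2m}.$$

Fix a $u$ for which the lost fractions, summed over the clients, are at most $1/2$. The product of the surviving fractions is then at least $1/2$. So all sets stay nonempty, and $\Psi$ exceeds its value after plain releases by at most $1$.

The mean of the targets is $u\odot(\mathbf1+q_w)/2$. In $|\cdot|_1$, the restricted clients shift the mean by at most $2\eta_b$, and the other clients by at most $2\eta_b$. Thus (B.2) holds for every remaining input.

**Removing thin pairs.** While there is a thin pair $(i,b)$, proceed as follows. If fewer than $\lceil\eta_bm\rceil-1$ clients have released $b$, client $i$ releases it. Otherwise declare $b$.

An undeclared block has therefore always been released by fewer than $\eta_bm$ clients. A block declared in this way accounts for $\lceil\eta_bm\rceil$ thin releases. Since $\lambda_b\ge2$, it lowers $\Psi$ in total by at least

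$$\lceil\eta_bm\rceil\lambda_b-1\ge\max\{1,\ \eta_b^3md_b/6\}.\tag{C.5}$$

**Advancing the protocol.** When no pair is thin, we simulate one step. All fractions below refer to the projections $A_i[J_i]$. When $A_i$ is split into two parts, their projections cover $A_i[J_i]$.

For a bit, choose a value that retains at least half of the speaker's projection.

For a poll, choose the first client whose triggering inputs retain a fraction at least $1/(2m)$, and restrict it to those inputs. Restrict all earlier clients to silence. If there is no such client, restrict everyone to silence. Each silenced client retains a fraction at least $1-1/(2m)$.

Let $A_i'$ be the restricted set. It retains a fraction at least $1/(2m)$, and no pair was thin. Hence, for every $b\in J_i$,

$$\#A_i'[J_i]\ge\frac{2^{d_b-\lambda_b}}{2m}\,\#A_i'[J_i\setminus\{b\}].$$

To restore thickness, repeatedly delete any $b$-fiber with fewer than $2^{d_b-2\lambda_b}$ elements, together with the inputs that project to it. Each fiber is deleted at most once. By (B.1), the deleted fraction is at most

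$$\sum_{b\in J_i}2m\,2^{-\lambda_b}\le\frac1{2m}.$$

Since $-\log(1-1/(2m))\le1/m$, a bit increases $\Psi$ by at most $2$. A poll increases it by at most $\log(2m)+2\le3\ell_m$.

We alternate between removing thin pairs and advancing the protocol until it stops. The protocol steps increase $\Psi$ by at most $3B$ in total. Since $\Psi\ge0$ at all times, (C.5) gives (i). A declaration needs only thickness and fewer than $\eta_bm$ earlier releases. Both conditions persist, which gives (ii). Any element of the final product $\prod_iA_i$ satisfies (iii). $\square$
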